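# Pooled Landmarks: A Sharp Rank–Sparsity Law for Nonnegative Hybrid Attention with Gaussian Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid attention replaces softmax by low-rank and sparse parts, and falls back on exact attention when a head has neither structure. We determine how far a head can be from both when its queries are Gaussian and its $N$ keys are fixed but arbitrary, with no norm bound. We allow $r$ nonnegative rank-one terms plus $s$ nonnegative entries per row, at constant mean row-wise $\ell_1$ error. In head dimension $d$ with $N\le 3^{d/2}$, the worst-case rank is
$$\min\Big\{N,\ \exp\big(d\operatorname{arccosh}((N/s)^{1/d})\big)\Big\}$$
up to a factor $e^{O(d^{3/4})}$, and random Gaussian keys attain it. For larger $N$, our bounds on $\log r$ differ by at most $0.015d$ plus lower-order terms. For every $N$ and every log-concave query distribution, $rs\le 2^{d+O(\sqrt d)}N$ suffices. The upper bounds rest on an exact identity: averaging queries that attend to a common key factorizes softmax attention, with no pseudoinverse. The results concern the size of approximations, not the time needed to find them.

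## 1. Introduction

An attention head maps queries $\mathbf Q$, keys $\mathbf K$ and values $\mathbf V$ to
$$\mathbf O=\mathbf S\mathbf V,\qquad \mathbf S=\operatorname{softmax}(\mathbf Q\mathbf K^\top/\sqrt d).$$
Because $\mathbf S$ has $N^2$ entries, it is often replaced by a structured matrix. Common choices are positive random features [2], Nyström factorizations through average-pooled landmarks [3], and sums of low-rank and sparse terms [4]. LoSpAttn [1] calibrates each head of a vision or diffusion transformer and assigns it to a pooled Nyström branch or a sparse branch. Its authors find the two structures complementary, and they also find heads that neither branch captures.

Existing guarantees do not say when such heads must occur. The error bound in [1] depends on token norms, a landmark covering radius and the norm of an interpolation matrix. The near-linear algorithms of [5, 6] need small logits. Sui, Zhang and Tang [7] bound the approximation rank for arbitrary queries, but their bound grows with the logit scale and has an unspecified dimension constant. Algorithms for arbitrary temperature are known in fixed dimension [8, 9], and uniform approximation is conditionally hard in logarithmic dimension [10].

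We ask how much rank a head can require once $s$ entries per row are stored separately. We leave the keys arbitrary and take the queries to be Gaussian, as linear projections of pure diffusion noise are. Our contributions are as follows.

- **An exact factorization.** Landmarks obtained by pooling queries that attend to a common key express softmax attention as a mixture of nonnegative rank-one terms.
- **A sharp law.** For Gaussian queries and $N\le3^{d/2}$, we determine the worst-case nonnegative rank at every sparsity level, including the leading constant in the exponent. To this order, no arrangement of keys at any temperature is harder than a random one.
- **Complementarity beyond the Gaussian case.** Rank times sparsity need not exceed $2^{d+O(\sqrt d)}N$ for log-concave queries. For bounded queries mixed with Gaussian noise of level $\sigma$, the bound grows by a factor $\sigma^{-d}$.

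Our framework is Wyner's common information [11]. Its connection to nonnegative rank, the sampling lemma below, and its value for jointly Gaussian pairs are known [12, 13, 14]. Li and El Gamal [15] bound it by mutual information plus a constant for jointly log-concave scalars. The new point here is that the Gaussian value is an upper bound for arbitrary keys. Our midpoint estimate follows Cover and Zhang [16], and the auxiliary noisy observation is a step of stochastic localization [17].

## 2. Proposed Method

A *head* consists of $N\ge3$ fixed affine logits $\ell_j(x)=\langle k_j,x\rangle+b_j$ on $\mathbb R^d$. A query $x$ with density $\nu$ has attention weights
$$S_j(x)=e^{\ell_j(x)}/Z(x),\qquad Z(x)=\sum_j e^{\ell_j(x)}.$$
A bias amounts to one additional constant query coordinate. Heads are closed under affine substitutions, so the standard Gaussian density $\nu=\gamma$ covers every query mean and covariance.

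An *$(r,s)$-hybrid*, with $r\ge1$ and $1\le s\le N$, is
$$\widehat S_j(x)=\sum_{l=1}^r f_l(x)g_l(j)+R_j(x),\qquad f_l,\ g_l,\ R\ge0,$$
where each row $R(x)$ has at most $s$ nonzero entries. Its *error* is $\mathbb E_x\|S(x)-\widehat S(x)\|_1$. This bounds the mean output error for all values of norm at most one.

We fix a tolerance $\varepsilon\in(0,1)$ and put $\Lambda=\log(N/s)$. Logarithms are natural, $h$ denotes differential entropy, and implied constants depend only on $\varepsilon$. We write $X\le b+O_P(\sqrt d)$ if for every $\theta>0$ there is $C=C(\theta,\varepsilon)$ with $\Pr(X>b+C\sqrt d)\le\theta$.

### 2.1. Inverse-Free Pooled Landmarks

Draw $x\sim\nu$ and then a key $J\sim S(x)$. Key $j$ has mass $\pi_j=\mathbb E S_j(x)$, and the queries attending to it have density
$$p_j=\nu S_j/\pi_j.$$
*Plain pooling* sets $x_0=x$, draws $x_1,\dots,x_m$ independently from $p_J$, and returns the landmark
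$$W=\bar x=\frac{x_0+\dots+x_m}{m+1}.$$
In the product $\prod_i p_j(x_i)$, the key interacts with the queries only through $\bar x$. Hence $x$ and $J$ are independent given the landmark. For $m=1$, this gives
$$S_j(x)=2^d\int \frac{\nu(2w-x)\,Z(w)^2}{Z(x)\,Z(2w-x)}\cdot\frac{S_j(w)^2}{\pi_j}\,dw. \tag{1}$$
The first factor does not involve the key, and the second does not involve the query.

The best pool size is usually not an integer, which motivates *guided pooling*. Give each key a shift $c_j\in\mathbb R^d$ and a label $a_j$ from a finite set. The label determines $m$ and a number $t>0$. With independent $z\sim\gamma$, let
$$U=x+c_J+z/\sqrt t.$$
Draw $x_1,\dots,x_m$ independently from the conditional law of $x$ given $(J,U)$, and return $W=(a_J,U,\bar x)$.

Given $(j,u)$, each $x_i$ has density proportional to
$$\frac{\nu(x)}{Z(x)}\,e^{-t|x|^2/2}\,\exp\langle k_j+t(u-c_j),x\rangle.$$
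The joint density of $(j,u,x_0,\dots,x_m)$ is therefore a function of $(a_j,x_0,\dots,x_m)$ times a function of $(j,u,\bar x)$. Integrating with $x_0$ and $\bar x$ held fixed proves the following. The same argument without $U$ covers plain pooling, with or without labels.

**Lemma 1 (Exact factorization).** *For both forms of pooling and every $w$, the function $(x,j)\mapsto S_j(x)P(w\mid x,j)$ is a product of a nonnegative function of $x$ and a nonnegative function of $j$.*

To obtain finite rank, draw $w_1,\dots,w_r$ independently from a reference law $g$ and use
$$L_j(x)=\frac1r\sum_{l=1}^r\frac{S_j(x)P(w_l\mid x,j)}{g(w_l)}. \tag{2}$$
The number of landmarks needed is controlled by the *cost*
$$\imath=\log\frac{P(W\mid x,J)}{g(W)}.$$

**Lemma 2 (Sampling; cf. [11, 12]).** *Let $(\xi,W)$ be a random pair such that $W$ given $\xi$ has density $\varrho(\xi,\cdot)$ relative to a probability law $g$. For $w_l\sim g$ independent of each other and of $\xi$, and for $M>0$,*
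$$\mathbb E\Big|\frac1r\sum_{l=1}^r\varrho(\xi,w_l)-1\Big|\le2\Pr\big(\varrho(\xi,W)>M\big)+\sqrt{M/r}.$$

Take $\xi=(x,J)$, conditioned on $J$ lying in a given set of keys. If $\imath\le b+O_P(\sqrt d)$ there, then some choice of $\lceil e^{b+O(\sqrt d)}\rceil$ landmarks approximates those columns with error at most $\varepsilon/2$.

### 2.2. Entropy-Guided Key Selection

LoSpAttn chooses a branch for each head. We choose one for each key. Let $\eta=C\sqrt d$, where $C=C(\varepsilon)$ is sufficiently large, and define
$$\mathcal L=\{j:\ h(p_j)>h(\nu)-\Lambda-3\eta\}. \tag{3}$$

**Lemma 3 (Sparse keys).** *Suppose $\nu$ is log-concave. In the columns outside $\mathcal L$, keeping only the entries $S_j(x)\ge1/s$ leaves at most $s$ entries per row and incurs error at most $\varepsilon/4$.*

**Algorithm 1: Pooled Hybrid Approximation**

1. Form $\mathcal L$ as in (3).
2. For keys outside $\mathcal L$, keep the entries of size at least $1/s$.
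3. Choose a pooling rule and reference law $g$, as in Appendix C.1 or D.
4. For keys in $\mathcal L$, draw $r$ landmarks from $g$ and apply (2). In the Gaussian case, first discard a set of keys of small total mass.

Let $r^*(N,d,s)$ be the least $r$ such that every head with Gaussian queries has an $(r,s)$-hybrid of error at most $\varepsilon$. Define
$$\Phi(\Lambda)=d\operatorname{arccosh}(e^{\Lambda/d}).$$
Equivalently, if $\Lambda=-\frac d2\log(1-\rho^2)$ with $0\le\rho<1$, then
$$\Phi(\Lambda)=\frac d2\log\frac{1+\rho}{1-\rho}=\Lambda+d\log(1+\rho). \tag{4}$$

**Theorem 1 (Rank–Sparsity Law).** *There is $E=O(d^{3/4}+\log\log N)$ such that*
$$\min\{\log N,\Phi(\Lambda)\}-E\ \le\ \log r^*\ \le\ \min\{\log N,\Phi(\Lambda)+\chi d\}+E,$$
*where $\chi=0$ if $N/s\le(4/3)^{d/2}$ and $\chi=0.015$ otherwise. In particular, if $N\le3^{d/2}$, then for every $s$,*
$$\log r^*=\min\{\log N,\Phi(\Lambda)\}\pm O(d^{3/4}).$$
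*The lower bound is attained by independent Gaussian keys with suitable scale and biases.*

The second display follows from the first because $N/s>(4/3)^{d/2}$ implies $\Phi(\Lambda)>\frac d2\log3$.

**Theorem 2 (Complementarity).** *For every log-concave query density, every head and every $s$, there is an $(r,s)$-hybrid of error at most $\varepsilon$ with*
$$r\le2^de^{O(\sqrt d)}\,N/s.$$

The same constructions give inequalities with no error term. Wyner's common information $C_W(x;J)$ is the infimum of $I(x,J;W)$ over all $W$ that make $x$ and $J$ conditionally independent.

**Theorem 3 (Gaussian Extremality).** *Fix any head and let $I=I(x;J)$. For log-concave queries, $C_W(x;J)\le I+d\log2$. For Gaussian queries with $I\le\frac d2\log\frac43$,*
$$C_W(x;J)\le\Phi(I).$$

The value $\Phi(I)$ is the common information of an isotropic jointly Gaussian pair with mutual information $I$ [13]. All remaining proofs are in the appendix.

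**Inference and computational complexity.** Once its factors have been evaluated on $N$ queries, a hybrid can be applied to $\mathbf V\in\mathbb R^{N\times d_v}$ in $O(N(r+s)d_v)$ operations. We make no claim about the time needed to evaluate the factors or locate the sparse entries. Unlike a local window, the sparse support depends on the query.

## 3. Consequences

We ran no experiments. The numbers below are evaluations of the proved formulas.

### 3.1. Comparison Results

**Heads with neither structure.** Let $B^*$ be the smallest budget such that every head with Gaussian queries has a hybrid of error at most $\varepsilon$ with $r,s\le B^*$.

**Corollary 1.** *If $N\le2^d$, then*
$$B^*=(2N^{1/d}-1)^{d/2}\,e^{\pm O(d^{3/4})}.$$
*If $d=o(\log N)$, then $B^*=N^{1/2+o(1)}$.*

| $d/\log_2N$ | $\to0$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $\lim\log B^*/\log N$ | 0.500 | 0.792 | 0.871 | 0.926 | 0.960 |

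*Table 1. Worst-case budget exponents for Gaussian queries.*

Above this budget, no head needs exact attention. Below it, some head defeats every nonnegative hybrid, whatever landmarks or sparse pattern it uses.

**Earlier guarantees.** The bounds of [1, 7] hold for every row and need no distributional assumption, but they deteriorate as the logits grow. Ours average over queries and hold uniformly over all keys and temperatures.

### 3.2. Ablation Study

**Pool size.** With $\rho$ as in (4), plain pooling gives the leading-order rank exponent
$$\frac d2\log\frac{(m+1)(1+m\rho^2)}{m(1-\rho^2)}=\Phi(\Lambda)+\frac d2\log\Big(1+\frac{(m\rho-1)^2}{m(1+\rho)^2}\Big). \tag{5}$$
This is optimal when $m=1/\rho$. At $\rho=0.4$, the exponent is $0.508d$ for pairs and $0.427d$ for the best plain pool. Guided pooling reaches the optimum, $0.424d$.

**Noise level.** Later in a diffusion trajectory, queries contain signal as well as noise.

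**Corollary 2.** *Let $x=\sqrt{1-\sigma^2}\,y+\sigma z$, where $0<\sigma\le1$, $z\sim\gamma$, and $y$ is any independent random vector with $|y|\le\sqrt d$. Every head has an $(r,s)$-hybrid of error at most $\varepsilon$ with $r\le(2/\sigma)^de^{O(\sqrt d)}N/s$.*

**Negative weights.** The lower bound in Theorem 1 does not apply to signed factorizations such as Nyström's. For $d=o(\log N)$, however, signs cannot improve Theorem 2 by more than a factor $N^{o(1)}$.

**Proposition 1.** *Let $\varepsilon\le1/8$ and let $s\le N/8$ be an integer. Some head with Gaussian queries and $d=1$ requires $r\ge\frac12\lfloor N/(8s)\rfloor$, even when both parts of the hybrid may be signed.*

## 4. Conclusion

Average pooling yields an exact factorization of softmax attention when the pooled queries share a key. For Gaussian queries and $N\le3^{d/2}$, the resulting hybrids are worst-case optimal among nonnegative ones, up to a factor $e^{O(d^{3/4})}$ in rank. We have not closed the $0.015d$ gap for larger $N$, and we have not determined the exponent for signed factorizations when $d=\Theta(\log N)$. Finding the optimal hybrids quickly is a further open problem.

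# Appendix

## A. Standard Tools and Proofs of Lemmas 2 and 3

Call a density $p$ *strongly log-concave* if $p/\gamma$ is log-concave. Each $S_j$ is log-concave. Hence $p_j$ is log-concave when $\nu$ is, and strongly log-concave when $\nu=\gamma$. Marginals and convolutions preserve log-concavity. We use the following results.

- **(T1)** If $X$ has a log-concave density $p$ on $\mathbb R^D$, then $\operatorname{Var}\log p(X)\le D$ [18].
- **(T2)** If $X$ is strongly log-concave, then $\operatorname{Var}f(X)\le\mathbb E|\nabla f(X)|^2$ [19]. In particular, $\operatorname{Cov}X\preceq I$, and $\operatorname{Var}|F(X)|^2\le4\lambda^2\,\mathbb E|F(X)|^2$ for every $\lambda$-Lipschitz map $F$.
- **(T3)** Gaussians maximize entropy at a given covariance. For i.i.d. vectors in $\mathbb R^d$, the entropy power inequality gives $h(X_1+\dots+X_m)\ge h(X_1)+\frac d2\log m$ [20].
- **(T4)** For log-concave $X$ and $A_\tau=\operatorname{Cov}(X\mid X+z/\sqrt\tau)$, we have $\frac{d}{d\tau}\mathbb E\operatorname{tr}A_\tau=-\mathbb E\operatorname{tr}A_\tau^2$ [17, 21].
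- **(T5)** Take $N$ independent samples from a law $P$, and a class of sets of VC dimension at most $d+1$. With probability at least $3/4$, every set $A$ in the class contains $O(NP(A)+d\log N)$ samples. This is the relative Vapnik–Chervonenkis inequality [22].

**Proof of Lemma 2.** Split $\varrho$ into its parts on $\{\varrho\le M\}$ and $\{\varrho>M\}$. Given $\xi$, the first part has variance at most $M$ under $g$. Its empirical mean therefore has expected deviation at most $\sqrt{M/r}$. The expected deviation for the second part is at most twice its mean, and that mean is $\Pr(\varrho(\xi,W)>M)$. ∎

**Proof of Lemma 3.** A row sums to one, so at most $s$ of its entries reach $1/s$. By (T1) and Chebyshev's inequality, outside an event of probability $e^{-\eta}+2d/\eta^2\le\varepsilon/4$ we have
$$\pi_J\ge e^{-\eta}/N,\qquad \log p_J(x)\ge-h(p_J)-\eta,\qquad \log\nu(x)\le-h(\nu)+\eta.$$
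If also $J\notin\mathcal L$, then $S_J(x)=\pi_Jp_J(x)/\nu(x)\ge e^\Lambda/N=1/s$. The discarded mass is $\Pr(J\notin\mathcal L,\ S_J(x)<1/s)\le\varepsilon/4$. ∎

## B. The Cost of Pooling

**Proposition 2.** *Let $J$ take finitely many values, and let $x$ given $J=j$ be strongly log-concave with mean $\mu_j$. Suppose $0\le a\le\rho<1$, $0\le\delta\le\delta_0\le1$, and*
$$\mathbb E|\mu_J|^2\le a^2d,\qquad \mathbb E|x-\mu_J|^2=(1-a^2-\delta)d,\qquad h(x\mid J)\ge\tfrac d2\log\big(2\pi e(1-\rho^2)\big).$$

1. *Plain pooling achieves $\mathbb E\imath\le b:=\frac d2\log\frac{(m+1)(1+ma^2)}{m(1-\rho^2)}$.*
2. *If $a>0$ and $\rho\le\frac12$, guided pooling achieves $\mathbb E\imath\le b:=d\operatorname{artanh}\rho+\delta_0d$, with $m$ and $t$ depending only on $a$.*

*In both cases $g$ depends only on $d,m,a,\rho,\delta_0$. If $J$ is constant, then also $\imath\le b+O_P(\sqrt d)$.*

Throughout the proof, $n=m+1$.

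**Proof of part 1.** Represent the landmark by $\Xi=\sqrt n\,\bar x$. Then
$$\mathbb E|\Xi|^2=\mathbb E|x|^2+m\,\mathbb E|\mu_J|^2\le(1+ma^2)d.$$
By (T3), $h(\Xi\mid x,J)\ge h(x\mid J)+\frac d2\log(m/n)$. Taking $g=\mathcal N(0,(1+ma^2)I)$ gives $\mathbb E\imath\le b$. For constant $J$, the two log-densities in $\imath$ have variance $O(d)$, by (T1) and (T2) respectively. ∎

**Proof of part 2.**

*Step 1: parameters.* Let
$$m=\lfloor1/a\rfloor+1\ge3,\qquad t=\frac{am-1}{n(1-a^2)}>0,\qquad c_j=\mu_j/a.$$
For a jointly Gaussian pair of correlation $a$, this choice makes the correlation given $U$ equal to $1/m$. Put $v_0=1-a^2$ and $v=v_0-\delta$. Direct calculation gives
$$T:=1+2t(1+a)=\frac{1+a}{1-a}\cdot\frac{m-1}{m+1},\qquad \frac{v_0}{1+tv_0}=\frac{(1-a)n}{m}, \tag{6}$$
$$\beta:=\frac{t(1+a)}T=\frac{am-1}{(m-1)(1+a)}.$$
Since $am-1\le a\le1/(m-1)$ and $a\le\frac12$,
$$t\le\frac4{3(m^2-1)},\qquad\beta\le\tfrac32t,\qquad 2tm(m-1)\le\frac{8m}{3n}\le\frac n2\le(1-a)n. \tag{7}$$
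Finally, let
$$\Delta=\frac d2\log\frac{1-a^2}{1-\rho^2},$$
so that $h(x\mid J)\ge\frac d2\log(2\pi ev_0)-\Delta$. We show that this entropy deficit is paid at most twice.

*Step 2: estimation error.* Define
$$Y_\tau=x+z/\sqrt\tau,\qquad A_\tau=\operatorname{Cov}(x\mid J,Y_\tau),$$
$$\psi(\tau)=\tfrac1d\,\mathbb E\operatorname{tr}A_\tau,\qquad V(\tau)=\tfrac1d\,\mathbb E\operatorname{tr}(A_\tau-\psi(\tau)I)^2.$$
Linear estimation gives $\psi(\tau)\le\psi_G(\tau):=v/(1+\tau v)\le v_0/(1+\tau v_0)$. By (T3), $I(x;Y_\tau\mid J)\le\frac d2\log(1+\tau v_0)$. Hence
$$h(x\mid J,Y_\tau)\ge\frac d2\log\frac{2\pi ev_0}{1+\tau v_0}-\Delta. \tag{8}$$

The conditional laws of $x$ are strongly log-concave, so the eigenvalues of $A_\tau$ lie in $(0,1]$. On this interval,
$$\log y\le\log\psi+\frac{y-\psi}{\psi}-\frac{(y-\psi)^2}2.$$
Averaging over eigenvalues and using (T3),
$$h(x\mid J,Y_\tau)\le\tfrac12\mathbb E\log\det(2\pi eA_\tau)\le\tfrac d2\log(2\pi e\psi(\tau))-\tfrac d4V(\tau).$$
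Comparison with (8) gives $V(\tau)\le4\Delta/d$.

By (T4), $\psi'=-\psi^2-V$, while $\psi_G'=-\psi_G^2$. Thus $(\psi_G-\psi)'\le V$. Both functions equal $v$ at zero, and $v\mapsto v/(1+tv)$ is 1-Lipschitz. With (6), this yields
$$\psi(t)\ge\frac{(1-a)n}m-\delta-\frac{4t\Delta}d. \tag{9}$$

*Step 3: second moments.* Write $Y=Y_t$, so that $U=Y+\mu_J/a$. Represent the landmark by the pair
$$\sqrt t\,U,\qquad\Xi=\sqrt n\,(\bar x-\beta U).$$
The first component satisfies
$$t\,\mathbb E|U|^2\le\big(t(1+a)^2+tv_0+1\big)d=Td.$$
For the second, put $u=\frac1d\mathbb E|x-\beta U|^2$. Separating $\mu_J$, $x-\mu_J$ and $z$ gives
$$u\le(a-\beta(1+a))^2+(1-\beta)^2v+\frac{\beta^2}t=\frac{m(1-a)}{m-1}-(1-\beta)^2\delta.$$
Given $(J,Y)$, the vectors $x_0,\dots,x_m$ are i.i.d. with some mean $\hat x$. Therefore
$$\mathbb E\big[|\Xi|^2\mid J,Y\big]=\mathbb E\big[|x-\beta U|^2\mid J,Y\big]+m|\hat x-\beta U|^2. \tag{10}$$
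Taking expectations gives $\frac1d\mathbb E|\Xi|^2=nu-m\psi(t)$. By (7), $m-n(1-\beta)^2\le3nt-1\le1$. Using (9) and then the last inequality in (7),
$$\frac1d\mathbb E|\Xi|^2\le\frac{(1-a)n}{m-1}+\frac{4mt\Delta}d+\delta\le\frac{(1-a)n}{m-1}\Big(1+\frac{2\Delta}d+2\delta_0\Big)=:T'.$$

*Step 4: expected cost.* Take $g=\mathcal N(0,TI)\otimes\mathcal N(0,T'I)$. Given $(x,J)$, the first component is a translate of $z$. It contributes at most $\frac d2\log T$ to $\mathbb E\imath$.

Given $(x,J,Y)$, the second component is a translate of $n^{-1/2}(x_1+\dots+x_m)$. By (T3), (8) and (6),
$$h(\Xi\mid x,J,Y)\ge h(x\mid J,Y)+\tfrac d2\log\tfrac mn\ge\tfrac d2\log(2\pi e(1-a))-\Delta.$$
Consequently,
$$\mathbb E\imath\le\frac d2\log\frac{TT'}{1-a}+\Delta\le d\operatorname{artanh}a+2\Delta+\delta_0d.$$
Because $\rho\le\frac12$,
$$2\Delta=d\int_a^\rho\frac{2y\,dy}{1-y^2}\le d\int_a^\rho\frac{dy}{1-y^2}=d\operatorname{artanh}\rho-d\operatorname{artanh}a.$$
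This proves $\mathbb E\imath\le b$.

*Step 5: concentration.* Let $J$ be constant. Both $T$ and $T'$ lie between positive absolute constants. By (T2), $|z|^2$ and $t|U|^2$ have variance $O(d)$.

Next consider $|\Xi|^2$. By (T2), its conditional variance given $Y$ has expectation at most $4\mathbb E|\Xi|^2=O(d)$. Its conditional mean consists of the two terms in (10).

- The map $(x,z)\mapsto x-\beta U$ is $O(1)$-Lipschitz by (7). By (T2) and Jensen's inequality, the first term has variance $O(d)$.
- The Jacobian of $\hat x-\beta U$ in $Y$ is $tA_t-\beta I$, of norm at most $\frac32t$. Hence $\sqrt m(\hat x-\beta U)$ has squared Lipschitz constant at most $\frac94mt(1+t)\le2$ in $(x,z)$. Its second moment is at most $T'd$, so the second term also has variance $O(d)$.

It remains to treat $-\log P(\Xi\mid x,Y)$. By (T1), its conditional variance is at most $d$. By (T3), its conditional mean is at least $H(Y)+\frac d2\log(m/n)$, where $H(y)=h(x\mid Y=y)$. Now
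$$H(Y)=\mathbb E[-\log P(x,Y)\mid Y]+\log P(Y).$$
Both densities here are log-concave, so $\operatorname{Var}H(Y)\le6d$.

By Chebyshev's inequality, each bound in Step 4 holds for the corresponding random quantity up to $O_P(\sqrt d)$. ∎

## C. Proof of Theorem 1

By (4), $\Phi'=1/\rho$, so $\Phi$ is increasing and concave. Also $\Phi(0)=0$ and $\Phi(\Lambda)\le\Lambda+\sqrt{2d\Lambda}$. Thus changing $\Lambda$ by $O(\sqrt d)$ changes $\Phi$ by $O(d^{3/4})$.

### C.1. Upper bound

Using one term per key gives $r^*\le N$. The case $d=1$ follows from Theorem 2, so assume $d\ge2$.

Lemma 3 handles the keys outside $\mathcal L$. From $\mathcal L$, discard the keys with $\big|\mathbb E_{p_j}|x|^2-d\big|>\eta$. Since $\operatorname{Var}|x|^2=2d$, their total mass is at most $2d/\eta^2\le\varepsilon/4$.

Rescale queries by $\sqrt{(d-1)/(d+\eta)}$. This preserves strong log-concavity and Lemma 1. Every remaining key now satisfies
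$$d-1-2\eta\le\mathbb E_{p_j}|x|^2\le d-1,\qquad h(p_j)\ge\tfrac d2\log(2\pi e)-\Lambda',$$
where $\Lambda'=\Lambda+4\eta+1$. Define $\rho$ by $\Lambda'=-\frac d2\log(1-\rho^2)$.

Let $\mu_j$ be the mean of $p_j$, and give key $j$ the label
$$a_j=\sqrt{(\lfloor|\mu_j|^2\rfloor+1)/d}.$$
Then $|\mu_j|^2\le a_j^2d$, and $\operatorname{tr}\operatorname{Cov}p_j=(1-a_j^2-\delta_j)d$ with
$$0\le\delta_j\le\delta_0:=\min\{1,(1+2\eta)/d\}.$$
The maximum entropy bound gives $1-\rho^2\le1-a_j^2$, so $0<a_j\le\rho$. There are at most $d$ labels.

Apply Proposition 2 to each key separately. Let $g$ choose a label uniformly and then use the reference law for that label. This adds at most $\log d$ to the cost.

- If $\rho\le\frac12$, part 2 gives $\imath\le\Phi(\Lambda')+O_P(\sqrt d)$, uniformly over keys.
- If $\rho>\frac12$, use part 1, with $m=2$ for $\rho\le1/\sqrt2$ and $m=1$ otherwise. By (5), the excess over $\Phi(\Lambda')$ is at most $\frac{d(m\rho-1)^2}{2m(1+\rho)^2}$. This is largest at $\rho=1/\sqrt2$, where it is below $0.015d$. If $N/s\le(4/3)^{d/2}$, then $\rho-\frac12=O(d^{-1/2})$ and the excess is $O(1)$.

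Lemmas 1 and 2 give the claimed rank, with total error at most $\varepsilon$. ∎

### C.2. Lower bound

The value $\Phi$ is the classical Gaussian one [13, 14]. We give a direct proof that covers finitely many keys, a sparse part and every $\varepsilon<1$.

Write $\omega(V)=(2\pi eV/d)^{d/2}$, an upper bound on the volume of a ball of squared radius $V$ in $\mathbb R^d$. The next lemma uses dependent random choice [23].

**Lemma 4.** *Fix $\theta\in(0,1)$. Let $0\le f\le F$ and $\int f\le1$. Let $B$ be a finite set such that $\int_{|x-k|\le D}f\ge\theta$ for every $k\in B$. Then some ball of volume at most $F\,\omega(D^2/2)^2e^{O_\theta(d^{3/4})}$ contains at least $e^{-O_\theta(\sqrt d)}|B|$ points of $B$.*

*Proof.* Let $n=\lceil\sqrt d\rceil+1$. For a tuple $x_1,\dots,x_n$ with mean $\bar x$, put $V=\frac1n\sum_i|x_i-\bar x|^2$.

With $x_1$ fixed, $nV$ is a quadratic form in the differences $x_i-x_1$, of determinant $n^{-d}$. The volume bound for balls in dimension $(n-1)d$ then shows that the tuples with $V\le V_0$ have $f^{\otimes n}$-mass at most
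$$(en)^{d/2}\big(F\omega(V_0)\big)^{n-1}.$$
Choose $V_0$ to make this equal to $\theta^n/2$. Then $F\omega(V_0)=e^{-O_\theta(d^{3/4})}$.

The fraction of $B$ within distance $D$ of all the $x_i$ has $f^{\otimes n}$-integral at least $\theta^n$. So for some tuple with $V>V_0$, this fraction is at least $\theta^n/2$. Each such point $k$ satisfies
$$|k-\bar x|^2=\frac1n\sum_i|k-x_i|^2-V\le D^2-V_0.$$
By the AM–GM inequality, $\omega(D^2-V_0)\le\omega(D^2/2)^2/\omega(V_0)$. ∎

*The head.* Put $\theta=(1-\varepsilon)/8$. We may assume $\Lambda>2\eta$, since otherwise $\Phi(\Lambda)=O(d^{3/4})$. Define $\rho$ by
$$I:=\Lambda-2\eta=-\tfrac d2\log(1-\rho^2).$$
Let $\phi(x\mid k)$ be the density of $\mathcal N(\rho k,(1-\rho^2)I_d)$. Draw $k_1,\dots,k_N$ independently from $\gamma$, and set
$$P(x,j)=\phi(x\mid k_j)/N,\qquad S_j(x)=P(j\mid x).$$
This is a head, with logits $(\rho\langle k_j,x\rangle-\rho^2|k_j|^2/2)/(1-\rho^2)$.

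Under $\gamma(k)\phi(x\mid k)$, the vectors $z_\pm=(x\pm k)/\sqrt{2(1\pm\rho)}$ are independent standard Gaussians, and
$$\log\frac{\phi(x\mid k)}{\gamma(x)}=I+\frac\rho2\big(|z_+|^2-|z_-|^2\big).$$
Call $(x,k)$ *typical* if $|z_+|^2$, $|z_-|^2$ and $|k|^2$ all lie within $\eta$ of $d$. Typical pairs satisfy
$$\phi(x\mid k)\le e^{I+\eta}\gamma(x),\qquad \phi(x\mid k)\le M:=\frac{e^{3\eta/2}}{(2\pi e(1-\rho^2))^{d/2}},\qquad |x-k|^2\le D^2:=2(1-\rho)(d+\eta). \tag{11}$$

We fix keys with the following three properties.

1. Atypical pairs have $P$-mass at most $\theta$.
2. The query marginal of $P$ is within $\theta$ of $\gamma$ in $L^1$. Equivalently, $\|P-\gamma S\|_1\le\theta$.
3. Every ball of volume $V$ contains $O\big(N(2\pi e)^{-d/2}e^{\eta/2}V+d\log N\big)$ keys with $\big||k_j|^2-d\big|\le\eta$.

Each holds with probability at least $3/4$ when the constant in $\eta$ is large. The first follows from Chebyshev's and Markov's inequalities. The second follows from Markov's inequality and Lemma 2, with $W=k$, $g=\gamma$ and threshold $e^{I+\eta}\le Ne^{-\eta}$. The third is (T5).

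*Mass carried by the low-rank part.* Let $L+R$ be an $(r,s)$-hybrid of error at most $\varepsilon$. Since $R\ge0$, the total mass of $\gamma L$ is at most 2. Let $G$ be the set of pairs $(x,j)$ such that
$$(x,k_j)\text{ is typical},\qquad R_j(x)=0,\qquad \gamma(x)L_j(x)\le2P(x,j)/\theta.$$
By (11), typical pairs in the support of $R$ have $P$-mass at most $se^{I+\eta}/N=e^{-\eta}\le\theta$. The last condition fails on $P$-mass at most $\theta$. Hence $P(G)\ge1-3\theta$, and
$$\int_G\gamma L\ge P(G)-\varepsilon-\theta\ge4\theta. \tag{12}$$

*Mass carried by one term.* Write a nonzero term of $\gamma L$ as $f(x)g_j$ with $\int f=1$, and let $G_j=\{x:(x,j)\in G\}$. Call $j$ *strong* for this term if $\int_{G_j}f\ge\theta$. Summed over all terms, keys that are not strong contribute at most $2\theta$ to (12).

Let $B_\tau$ be the set of strong keys with $g_j\ge\tau$. For these keys, $f\le F:=2M/(\theta N\tau)$ on $G_j$. Apply Lemma 4 to $f\mathbf 1_{\{f\le F\}}$, and then apply property 3 to the resulting ball. Since
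$$\frac{(2\pi e(1-\rho))^d}{(2\pi e)^{d/2}\,(2\pi e(1-\rho^2))^{d/2}}=e^{-\Phi(I)},$$
we obtain
$$|B_\tau|\le e^{O(d^{3/4})}\big(e^{-\Phi(I)}/\tau+\log N\big).$$
A strong key contributes at most $\min\{g_j,\,2/(\theta N)\}$. The strong keys of one term therefore contribute at most
$$\int_0^{2/(\theta N)}|B_\tau|\,d\tau\le e^{O(d^{3/4})}\big(e^{-\Phi(I)}+N^{-1}\big)\log N,$$
where we used $|B_\tau|\le N$ for $\tau\le N^{-2}$.

By (12), the $r$ terms together must contribute at least $2\theta$ through strong keys. Since $\Phi(I)=\Phi(\Lambda)-O(d^{3/4})$, the lower bound follows. ∎

## D. Proofs of Theorems 2 and 3

**Theorem 2.** Use plain pooling with $m=1$ and $g=\nu$. Log-concavity gives $\nu(\bar x)\ge\sqrt{\nu(x_0)\nu(x_1)}$, so
$$\imath\le d\log2+\log p_J(x_1)-\tfrac12\log\nu(x_0)-\tfrac12\log\nu(x_1). \tag{13}$$
Both $x_0$ and $x_1$ have marginal density $\nu$. By (T1),
$$\imath\le d\log2+h(\nu)-h(p_J)+O_P(\sqrt d).$$
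If $\Pr(J\in\mathcal L)\le\varepsilon/2$, discard those columns. Otherwise, conditioning on $J\in\mathcal L$ changes only the constants, and (3) gives $\imath\le d\log2+\Lambda+O_P(\sqrt d)$. Lemmas 1–3 complete the proof. ∎

**Theorem 3.** By Lemma 1, $C_W(x;J)\le I(x,J;W)\le\mathbb E\imath$ for every reference law. Taking expectations in (13) proves the first claim.

For the second, set $a^2=\mathbb E|\mu_J|^2/d$ and $\delta=\delta_0=0$, and define $\rho\le\frac12$ by $I=-\frac d2\log(1-\rho^2)$. The maximum entropy bound gives $a\le\rho$. If $a>0$, apply part 2 of Proposition 2. If $a=0$, apply part 1 and let $m\to\infty$. ∎

## E. Proofs for Section 3

**Corollary 1.** Since $r^*$ is nonincreasing in $s$, the budget $B^*$ lies between $s$ and $r^*(N,d,s)$ for every $s$.

If $N\le2^d$, take $\rho=1-N^{-1/d}\le\frac12$ and $s=N(1-\rho^2)^{d/2}$. Then $s=e^{\Phi(\Lambda)}=(2N^{1/d}-1)^{d/2}$, and Theorem 1 applies with $\chi=0$.

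If $d=o(\log N)$, take $s=\sqrt N$ and apply Theorem 1, using $\Lambda\le\Phi(\Lambda)\le\Lambda+d\log2$. ∎

**Corollary 2.** Let $\phi(x\mid y)$ be the conditional query density. Then
$$\log\frac{\phi(x\mid y)}{\nu(x)}=d\log\frac1\sigma+\frac{|x|^2-|z|^2}2+\log\frac{\gamma(x)}{\nu(x)}\le d\log\frac1\sigma+O_P(\sqrt d).$$
Here we used $|y|^2\le d$ for the middle term and Markov's inequality for the last.

By Lemma 2, $\nu$ is within $\varepsilon/2$ in $L^1$ of a mixture of $\sigma^{-d}e^{O(\sqrt d)}$ Gaussians. Apply Theorem 2 to each component with tolerance $\varepsilon/2$. At each $x$, use whichever of these hybrids, or the zero row, has the smallest error. The ranks add, and the sparsity remains $s$. The resulting row error is at most one and has mean at most $\varepsilon/2$ under the mixture. Its mean under $\nu$ is therefore at most $\varepsilon$. ∎

**Proposition 1.** Split the line into $n=\lfloor N/(8s)\rfloor$ intervals of equal Gaussian mass. Choose affine functions whose upper envelope has these intervals as its pieces. Repeat each function $8s$ times, and give any leftover keys very negative biases. After scaling the logits, the head is within error $1/32$ of the one that attends uniformly to the group of the query's interval.

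Let $L+R$ be a signed hybrid of error at most $1/8$. Choose one key uniformly from each group, and multiply the chosen columns by $8s$. For a random query, the resulting row has expected $\ell_1$ distance at most $5/32$ from the corresponding unit vector. The support of $R$ meets the chosen columns with probability at most $1/8$.

Hence, for some choice of columns, at least half of the queries have distance below one and no sparse entry in those columns. These queries meet at least $n/2$ intervals. Taking one query from each such interval gives a strictly diagonally dominant square submatrix of $8sL$. Thus $r\ge n/2$. ∎
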